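# Target-sensitive control of Markov and semi-Markov processes when the target moves with the mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gosavi gave dynamic programming and reinforcement learning algorithms for maximizing average reward penalized by the semi-variance below a fixed target, in finite models with regular chains. We let the target be an affine function of the policy's own average reward. This includes Markowitz's semi-variance about the mean, for which the objective is non-concave and optimal policies may have to randomize. We give a value iteration algorithm, free of discretization, that approximates the global optimum to any accuracy in every finite semi-Markov model with positive transition times, under the expected-frequency criterion. A model-free version converges almost surely if bounds on rewards and times are known and every state-action pair is sampled infinitely often. In unichain models, accuracy $\varepsilon$ costs $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ sweeps. Exact optimization is NP-hard for every non-constant affine target with rational coefficients, and also for the classical variance penalty. Under the strong exponential time hypothesis, no algorithm polynomial in the model size can lower the exponent $1/2$.

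**Keywords:** semi-variance, moving target, semi-Markov control, relative value iteration, global optimization, computational complexity.

## 1. INTRODUCTION

Long-run risk in a Markov decision process (MDP) has been measured by variance [3, 5, 8, 22], by semi-variance below a fixed target [6], and by semi-variance below the mean [12]. All three go back to Markowitz [14]. Both semi-variance criteria have the form

$$\mathsf E(\textit{Revenues})-\theta\,\mathsf E\{\tau-\textit{Revenues}\}_+^2,\qquad \tau=\tau_0+\gamma\,\mathsf E(\textit{Revenues}).$$

A fixed target has $\gamma=0$. The semi-variance below the mean has $\tau_0=0$ and $\gamma=1$.

Gosavi [6] treats $\gamma=0$ with regular chains. His main results state that the optimum is reached by relative value iteration (RVI) for the MDP under a delta-coefficient condition (Theorem 3), by a dynamic programming (DP) iteration for the semi-MDP (SMDP) that needs no discretization (Theorem 4), and by reinforcement learning (RL) (Theorem 6). A fixed target gives an ordinary average reward problem. For such problems, convergent algorithms are now known under much weaker chain assumptions [23, 24].

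That theory does not apply when $\gamma\ne0$, for three reasons: (i) the one-step penalty depends on the whole policy, (ii) the objective can have many local maxima, and (iii) no deterministic stationary policy need be optimal.

The closest work on semi-variance below the mean is by Ma, Ma, Xia and Zhao [12]. They develop policy gradient and trust region methods, which are local. For variance, global methods exist, based on parametric linear programming [8], a grid of means [3], or a pseudo-mean [22]. The pseudo-mean method uses $\mathsf{Var}(R)=\min_y\mathsf E(R-y)^2$. The corresponding identity for semi-variance is false, because $\mathsf E\{y-R\}_+^2$ is monotone in $y$. Fixing the mean at each point of a grid still works, but the direct error bound calls for order $1/\varepsilon$ constrained problems.

We obtain four results.

- Theorem 1 expresses the optimal score as a max-min of ordinary average reward problems.
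- Theorem 2, the main result, extends the DP conclusions of [6] to moving targets and to every finite SMDP. Under the delta-coefficient condition of [6], and more generally in unichain models, it needs $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ sweeps.
- Theorem 3 makes the same extension for RL.
- Theorem 4 shows that every non-zero rational slope $\gamma$ makes the problem NP-hard. It also shows that the exponent $1/2$ is optimal under the strong exponential time hypothesis.

The algorithms are built from RVI sweeps but differ from those in [6]. They also handle variance, although for variance in MDPs the order $\varepsilon^{-1/2}$ already follows from Vavasis's work on quadratic programs [21]. Hardness was known for the variance of a finite-horizon total reward [13] and for quadratic programs with one negative eigenvalue [15]. To our knowledge, it is new for the long-run criteria of [5] and [12], and so is the upper bound for semi-variance.

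Section 2 defines the score and proves the max-min formula. Sections 3 and 4 treat DP and RL. Section 5 contains an example and the lower bounds, and Section 6 concludes.

## 2. SEMI-VARIANCE

The state set $\mathscr S$ and the action sets $\mathscr A(i)$ are finite. A transition from $i$ to $j$ under action $a$ has probability $p(i,a,j)$, reward $r(i,a,j)$ and duration $t(i,a,j)$. We assume $0<t_{\min}\le t\le t_{\max}$ and set $K=t_{\max}/t_{\min}$. The MDP is the case $t\equiv1$. For a function $c$ of the transition and a vector $x$ indexed by state-action pairs, write

$$\bar c(i,a)=\sum_jp(i,a,j)c(i,a,j),\qquad \langle x,c\rangle=\sum_{i,a}x(i,a)\bar c(i,a).$$

Fix a starting state $i^*$. Suppose that the expected state-action frequencies of a policy over the first $n$ transitions tend to $f$. Its frequencies per unit time are then $x=f/\langle f,t\rangle$. Denote these vectors by $f_\mu$ and $x_\mu$ for a deterministic stationary policy $\mu$.

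Every limit point $f$, under any history-dependent randomized policy, lies in the convex hull of the $f_\mu$ [16, Section 8.9]. Every point of that hull is attained by drawing $\mu$ at random at the start. The set of attainable $x$ is therefore

$$X=\operatorname{conv}\{x_\mu\}.$$

A model is *unichain* if every $\mu$ has a single recurrent class. In that case $X$ does not depend on $i^*$. Each $x\in X$ is then also attained by a stationary policy that chooses $a$ in $i$ with probability proportional to $x(i,a)$.

**Definition 1.** Let $w_y(i,a,j)$ be a one-step score that depends on a real parameter $y$. The average reward, the score and the optimal score are

$$\rho(x)=\langle x,r\rangle,\qquad \phi(x)=\langle x,w_{\rho(x)}\rangle,\qquad \phi^*=\max_{x\in X}\phi(x).$$

For $\theta>0$, the semi-variance and variance penalties correspond respectively to

$$w_y=r-\theta\{(\tau_0+\gamma y)t-r\}_+^2,\tag{1}$$

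$$w_y=r-\theta(r-yt)^2.\tag{2}$$

With $\gamma=0$, (1) gives the score of [6]. With $t\equiv1$, (2) gives that of [5].

Let $Y=[y_-,y_+]$ be an interval of length $D>0$ that contains all the ratios $r/t$. Then $\rho(x)\in Y$ for every $x\in X$. A prime will denote differentiation in $y$.

**Assumption A1:** There are constants $W>0$ and $\Lambda\ge0$ such that, for every transition and all $y,\tilde y\in Y$,

$$|w_y|\le Wt,\qquad |w_y'|\le\Lambda Dt,\qquad |w_y'-w_{\tilde y}'|\le\Lambda t|y-\tilde y|.$$

Both penalties satisfy A1. For (2), take $\Lambda=2\theta t_{\max}$. For (1), take $\Lambda=2\theta\max\{\gamma^2t_{\max},|\gamma|V/D\}$, where $V$ is the largest shortfall $\{(\tau_0+\gamma y)t-r\}_+$ with $y\in Y$. Thus a fixed target has $\Lambda=0$. Put

$$C=\Lambda D^2,\qquad B=W+4C,\qquad I=[y_--D,\;y_++D].$$

**Definition 2.** For $s\in I$ and $y\in Y$, define the auxiliary reward and its optimal rate by

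$$c_{s,y}=w_y+\Lambda(s-y)(r-yt),\qquad g(s,y)=\max_\mu\langle x_\mu,c_{s,y}\rangle .$$

This reward does not depend on the policy. Since $|s-y|\le2D$ and $|r-yt|\le Dt$, we have

$$|c_{s,y}|\le Bt,\qquad |Dc'_{s,y}|\le Bt.\tag{3}$$

**Lemma 1:** Assume A1 with $\Lambda>0$, and let $x\in X$ and $s\in I$.

(a). The function $y\mapsto\langle x,c_{s,y}\rangle$ is convex on $Y$, and it equals $\phi(x)$ at $y=\rho(x)$.

(b). The point $s_x=\rho(x)+\langle x,w'_{\rho(x)}\rangle/\Lambda$ lies in $I$, and

$$\langle x,c_{s,y}\rangle\ge\phi(x)-\tfrac\Lambda2(s-s_x)^2\quad\text{for all }y\in Y.$$

**Proof:** Write $\rho=\rho(x)$. Because $\langle x,t\rangle=1$,

$$\langle x,c_{s,y}\rangle=\langle x,w_y\rangle+\Lambda(y-s)(y-\rho).$$

The first term has a $\Lambda$-Lipschitz derivative. The second has second derivative $2\Lambda$ and vanishes at $\rho$. This proves (a).

A1 gives $|s_x-\rho|\le D$, so $s_x\in I$. With $d=y-\rho$, Taylor's inequality gives

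$$\begin{aligned}\langle x,c_{s,y}\rangle&\ge\phi(x)+\langle x,w'_\rho\rangle d-\tfrac\Lambda2d^2+\Lambda(\rho+d-s)d\\&=\phi(x)+\Lambda(s_x-s)d+\tfrac\Lambda2d^2.\end{aligned}$$

Minimizing over $d$ proves (b). □

**Theorem 1:** In every finite SMDP satisfying A1,

$$\phi^*=\max_{s\in I}\;\min_{y\in Y}\;g(s,y).$$

**Proof:** If $\Lambda=0$, then $g\equiv\phi^*$. Suppose $\Lambda>0$. The function $\langle x,c_{s,y}\rangle$ is continuous, linear in $x$ and convex in $y$, and $X$ and $Y$ are compact and convex. The minimax theorem [18] and Lemma 1(a) give

$$\min_yg(s,y)=\max_x\min_y\langle x,c_{s,y}\rangle\le\max_x\phi(x).$$

By Lemma 1(b), equality holds at $s=s_{x^*}$, where $x^*$ is optimal. □

For variance in an MDP, $c_{s,y}=r-\theta(r-s)^2+\theta(s-y)^2$. Theorem 1 then reduces to the pseudo-mean formula used in [22].

## 3. DP ALGORITHMS

The algorithms propagate values with a working kernel $\hat p$. Expected rewards and times are always those of the original model. Until Theorem 2(b), we take $\hat p=p$. The following is the condition in Theorem 3 of [6].

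**Assumption A2:** There are an integer $M\ge1$ and a number $0\le\alpha<1$ with this property. Whenever each of $\pi$ and $\tilde\pi$ is a row of some product of $M$ policy matrices of $\hat p$,

$$\sum_j\min\{\pi(j),\tilde\pi(j)\}\ge1-\alpha .$$

Let $H$ be any upper bound on $M/(1-\alpha)$. A2 rules out two disjoint closed sets, so it implies that $\hat p$ is unichain. We write $sp(h)=\max_ih(i)-\min_ih(i)$.

**Fixed target:** The first routine, bracketed RVI (BRVI), takes a reward $c$ with $|c|\le Bt$ and a tolerance $\delta\in(0,B]$. Bracketing an optimal ratio is a classical idea [11], used for SMDPs in [20]. Set $m=1+\lceil H\ln(44K)\rceil$.

**Steps in BRVI:**

Step 1: Set $l=-B$, $u=B$ and $h=0$. Let $\mu$ be any deterministic policy.

Step 2: Set $\Delta=u-l$ and $z=(l+u)/2$. Perform the following *sweep* $m$ times:

$$\begin{gathered}Q(i,a)=\bar c(i,a)-z\bar t(i,a)+\sum_j\hat p(i,a,j)h(j)\quad\text{for all }(i,a),\\ o=\max_aQ(i^*,a),\qquad h(i)\leftarrow\max_aQ(i,a)-o\quad\text{for all }i.\end{gathered}\tag{4}$$

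Step 3: If the last value of $o$ is non-negative, set $l=z-\Delta/4$ and let $\mu$ be greedy for the last $Q$. Otherwise set $u=z+\Delta/4$.

Step 4: If $u-l>\delta$, go to Step 2, keeping $h$. Otherwise return $(\mu,l)$.

The next lemma allows errors in (4), as Section 4 will require.

**Lemma 2:** Assume A2, and let each $Q(i,a)$ be computed with error at most $\zeta=t_{\min}\delta/(64m)$. Then BRVI stops after $m\lceil\log_{4/3}(2B/\delta)\rceil$ sweeps, with $|l|\le B$ and

$$l\le\langle x_\mu,c\rangle\le\max_\nu\langle x_\nu,c\rangle\le l+\delta .$$

Moreover, as long as the error bound has held, the vector entering the next sweep satisfies $\|h\|_\infty\le8HBt_{\max}$.

**Proof:** Let $Lh(i)$ be the maximum over $a$ of the exact $Q(i,a)$ in (4). Let $L_\nu h(i)$ be its value at $a=\nu(i)$, and put $R(h)=sp(Lh-h)$. Call one pass through Steps 2–4 a round. We show that at the start of every round

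$$R(h)\le t_{\max}\Delta,\qquad l\le\langle x_\mu,c\rangle,\qquad\max_\nu\langle x_\nu,c\rangle\le u.\tag{5}$$

This holds initially because $|c|\le Bt$.

The map $L$ is non-expansive in span. After $k\le m$ sweeps of a round, the computed vector $h_k$ therefore differs from $L^kh_0$ by at most $2k\zeta$ in span. By Lemma 3(a) in the Appendix,

$$R(h_k)\le\alpha^{\lfloor k/M\rfloor}t_{\max}\Delta+4m\zeta.\tag{6}$$

For $k\ge m-1$, we have $\alpha^{\lfloor k/M\rfloor}\le e^{1-k/H}\le1/(16K)$. Also $4m\zeta\le t_{\min}\Delta/16$. Hence $R(h_{m-1})$ and $R(h_m)$ are at most $t_{\min}\Delta/8$.

Take $h=h_{m-1}$. Since $h(i^*)=0$, the last $o$ is within $\zeta$ of $(Lh-h)(i^*)$. For any policy $\nu$ with stationary distribution $\Pi_\nu$,

$$\Pi_\nu(L_\nu h-h)=\langle f_\nu,t\rangle\big(\langle x_\nu,c\rangle-z\big),\qquad\langle f_\nu,t\rangle\ge t_{\min}.\tag{7}$$

If $o\ge0$, the greedy policy satisfies

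$$L_\mu h-h\ge-t_{\min}\Delta/8-3\zeta\ge-t_{\min}\Delta/4.$$

By (7), $\langle x_\mu,c\rangle\ge z-\Delta/4$. If $o<0$, then $L_\nu h-h\le t_{\min}\Delta/4$ for every $\nu$, so $\langle x_\nu,c\rangle\le z+\Delta/4$. Thus Step 3 preserves the last two inequalities in (5).

The new bracket lies inside the old one and has length $3\Delta/4$. Its midpoint moves by $\Delta/8$. This shifts all components of $Lh_m$ in one direction, each by at most $t_{\max}\Delta/8$. The new value of $R(h_m)$ is therefore at most $t_{\max}\Delta/4$. This proves (5), the guarantee on the output and the number of sweeps.

Finally, (6) gives $R(h_k)\le4Bt_{\max}$, and $R(0)\le4Bt_{\max}$ because $|z|\le B$. Therefore

$$\begin{aligned}sp(h_k)&\le sp(h_k-L^Mh_k)+sp(L^Mh_k-L^M0)+sp(L^M0)\\&\le8MBt_{\max}+\alpha\,sp(h_k).\end{aligned}$$

Since $h_k(i^*)=0$, the norm bound follows. □

The sweep count is logarithmic in $K$. By comparison, discretization [17] adds self-loops with probability as high as $1-1/K$, and these can make the count linear in $K$.

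**Moving target:** The second routine, target value iteration (TVI), takes $\varepsilon\in(0,B]$. It places a grid on $s$, in the spirit of [21], and bisects on $y$. It then mixes two policies, as in constrained MDPs [2]. Set

$$\delta=\varepsilon/6,\qquad G=\max\left\{1,\left\lceil\tfrac32\sqrt{C/\varepsilon}\right\rceil\right\},\qquad J=\lceil\log_2(B/\delta)\rceil .$$

**Steps in TVI:**

Step 1: If $\Lambda=0$, apply BRVI once to $w$, and return $x=x_\mu$ and $v=l$. Otherwise divide $I$ into $G$ equal intervals, and perform Steps 2 and 3 for the midpoint $s$ of each.

Step 2: Set $[y_1,y_2]=Y$ and repeat the following $J$ times.

- With $y=(y_1+y_2)/2$, apply BRVI to $c_{s,y}$ and obtain $(\mu,l)$.
- Apply BRVI to $Dc'_{s,y}$, allowing only the actions of $\mu$. Call the returned number $e$.
- Let $k=1$ if $e<0$, and $k=2$ otherwise. Set $y_k=y$ and store the record $(\mu_k,l_k,e_k)=(\mu,l,e)$.

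Step 3: If both records exist, choose weights $\lambda_1,\lambda_2\ge0$ with sum 1 and $\lambda_1e_1+\lambda_2e_2=0$. If only one exists, give it weight 1. Put $x_s=\sum_k\lambda_kx_{\mu_k}$ and $v_s=\sum_k\lambda_kl_k$.

Step 4: Return $(x,v)=(x_s,v_s)$ for an $s$ that maximizes $v_s$.

The vector $x$ is represented by its two policies and their weights. TVI never computes the frequencies themselves.

For models with arbitrary chain structure, we need one more constant. Let $P_\mu$ be the transition matrix of $\mu$ under $p$, let $P_\mu^*$ be its Cesàro limit, and set

$$T=\max_\mu\sup_{n\ge1}\Big\|\sum_{k<n}(P_\mu^k-P_\mu^*)(i^*,\cdot)\Big\|_1 .$$

This is finite, because the matrix sum equals $(\mathbf I-P_\mu^n)(\mathbf I-P_\mu+P_\mu^*)^{-1}$.

**Theorem 2:** Assume A1, and let $0<\varepsilon\le B$.

(a). If $p$ satisfies A2, then TVI returns $(x,v)$ with

$$\phi(x)\ge\phi^*-\varepsilon,\qquad|v-\phi^*|\le\varepsilon.\tag{8}$$

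The number of sweeps is

$$O\Big(\big(1+\sqrt{C/\varepsilon}\big)\,H\log(2K)\,\log^2(2B/\varepsilon)\Big).$$

For $\Lambda=0$, it is $O(H\log(2K)\log(2B/\varepsilon))$. The implied constants are absolute.

(b). In every unichain model, $\hat p(i,a,j)=\frac12\big(p(i,a,j)+1_{\{j=i\}}\big)$ satisfies A2. The conclusions of (a) hold with this kernel and its $H$.

(c). In every finite model, take $\hat p(i,a,j)=(1-\beta)p(i,a,j)+\beta1_{\{j=i^*\}}$ with $0<\beta<1$. The conclusions of (a) hold with $H=1/\beta$, and with $\varepsilon$ replaced by $\varepsilon+4\beta BKT$ in (8).

All three statements allow the errors in Lemma 2.

**Proof:** (a). For $\Lambda=0$, the score is linear and Lemma 2 applies directly. Let $\Lambda>0$, and let $x^*$ be optimal.

Some grid point $s$ is within $3D/(2G)$ of $s_{x^*}$. For this $s$ and every $y\in Y$, Lemma 1(b) gives

$$g(s,y)\ge\phi^*-\frac{9C}{8G^2}\ge\phi^*-\frac\varepsilon2 .$$

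By Lemma 2, each stored $l_k$ is at least $g(s,y_k)-\delta$. Hence

$$v\ge\phi^*-\varepsilon/2-\delta.\tag{9}$$

Now let $s$ be any grid point, and put $\rho=\rho(x_s)$. By Lemma 1(a), Lemma 2 and the bound $|\rho-y_k|\le D$,

$$\begin{aligned}\phi(x_s)=\sum_k\lambda_k\langle x_{\mu_k},c_{s,\rho}\rangle&\ge\sum_k\lambda_k\big[\langle x_{\mu_k},c_{s,y_k}\rangle+\langle x_{\mu_k},c'_{s,y_k}\rangle(\rho-y_k)\big]\\&\ge v_s-\delta+\frac1D\sum_k\lambda_ke_k(\rho-y_k).\end{aligned}$$

The last sum is at least $-B(y_2-y_1)$ in each of the three possible cases.

- If both records exist, the sum equals $-\lambda_2e_2(y_2-y_1)$.
- If only the second exists, then $e_2\ge0$ and $\rho\ge y_-=y_1$.
- If only the first exists, then $e_1<0$ and $\rho\le y_+=y_2$.

Since $B(y_2-y_1)=BD2^{-J}\le D\delta$, we obtain $\phi(x_s)\ge v_s-2\delta$. Together with (9) and $\phi(x)\le\phi^*$, this proves (8). There are $2GJ$ calls to BRVI, all admissible by (3), which gives the sweep count.

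(b). This is Lemma 3(b), combined with the fact that the new kernel changes no stationary distribution.

(c). A2 holds with $M=1$ and $\alpha=1-\beta$. Use hats for quantities computed under $\hat p$. The stationary distribution of $\mu$ under $\hat p$ is $\beta\sum_{k\ge0}(1-\beta)^kP_\mu^k(i^*,\cdot)$. Summation by parts gives $\|\hat f_\mu-f_\mu\|_1\le\beta T$. In the norm $\|x\|=\sum_{i,a}|x(i,a)|\bar t(i,a)$, normalization then gives

$$\|\hat x_\mu-x_\mu\|\le2K\beta T .$$

For non-negative $x,\hat x$ of norm 1, we have $|\rho(x)-\rho(\hat x)|=|\langle x-\hat x,r-y_-t\rangle|\le D\|x-\hat x\|$. By A1,

$$|\phi(x)-\phi(\hat x)|\le(W+C)\|x-\hat x\|\le B\|x-\hat x\|.$$

So the scores of $\sum_\mu\lambda_\mu x_\mu$ and $\sum_\mu\lambda_\mu\hat x_\mu$ differ by at most $2\beta BKT$, for any weights. Part (a) applies to the model with kernel $\hat p$. Using the last bound once for the output and once for the optimal scores completes the proof. □

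Since $h(i^*)=0$, the kernel in (c) simply multiplies the last term of (4), computed with $p$, by $1-\beta$. This is the conditioning factor of [6]. Letting $\varepsilon$ and $\beta$ tend to zero gives convergence in every finite model, without knowledge of $T$. For a fixed model, $\beta$ of order $\varepsilon$ gives error $O(\varepsilon)$ in $O(\varepsilon^{-3/2}\log^2(1/\varepsilon))$ sweeps.

## 4. REINFORCEMENT LEARNING ALGORITHMS

Suppose now that $p$ is unknown. The learner knows $Y,W,\Lambda,t_{\min}$ and $t_{\max}$, and can evaluate $w_y$ and $w'_y$ on an observed transition. For (1) and (2), bounds on rewards and times supply these constants.

The data are a stream of transitions. Each state-action pair in the stream may be selected in any way from the past, and its next state is drawn from $p$. This covers both a simulator and a single trajectory.

**Assumption A3:** Almost surely, every pair occurs infinitely often.

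We replace each sweep by a phase of Q-learning, following [10]. During a phase, $h$ and $z$ are held fixed. At the $k$th occurrence of $(i,a)$ in the phase, for $k\le n$, update

$$Q(i,a)\leftarrow\Big(1-\frac1k\Big)Q(i,a)+\frac1k\big[c(i,a,j)-zt(i,a,j)+\tilde h\big].\tag{10}$$

Here $\tilde h$ equals $h(j)$, $(h(i)+h(j))/2$ or $(1-\beta)h(j)$, according to the kernel in Theorem 2(a), (b) or (c). The phase ends when every pair has occurred $n$ times.

The $G$ searches of TVI run in parallel, with separate tables and the same data. No transition probability is estimated. The number of phases is at most $N=2Jm\lceil\log_{4/3}(2B/\delta)\rceil$. Let $N_0$ be the number of pairs. For a failure probability $\psi\in(0,1)$, take

$$n=\left\lceil200\,(HBt_{\max}/\zeta)^2\ln(2GNN_0/\psi)\right\rceil .$$

**Theorem 3:** Assume A1 and A3.

(a). In each case of Theorem 2, the algorithm using (10) meets the accuracy guarantee of that case with probability at least $1-\psi$. The number of observations per pair used in updates is $O(H^5K^2B^2/\varepsilon^2)$, up to logarithmic factors.

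(b). In any finite SMDP, run successive stages $k=2,3,\ldots$ using the kernel of Theorem 2(c), with $\beta=1/k$, $\varepsilon=B/k$ and $\psi=1/k^2$. Almost surely, the outputs satisfy $\phi(x^k)\to\phi^*$ and $v^k\to\phi^*$. If $\Lambda=0$, then almost surely the output policy is optimal for all large $k$.

**Proof:** (a). By A3, every phase ends. Conditionally on the history before a phase, the first $n$ outcomes of a given pair are independent draws from $p(i,a,\cdot)$. The update (10) averages the bracketed term over these draws, and the conditional mean of that term is the exact value in (4).

If all earlier errors were at most $\zeta$, Lemma 2 bounds the absolute value of this term by $10HBt_{\max}$. By Hoeffding's inequality, the conditional probability of an error above $\zeta$ is then at most

$$2\exp\!\Big(-\frac{n\zeta^2}{200H^2B^2t_{\max}^2}\Big)\le\frac{\psi}{GNN_0}.$$

Sum over the searches, the pairs and the possible phases of a first failure. With probability at least $1-\psi$, all errors are at most $\zeta$, and Theorem 2 applies. The observation count is at most $nN$, and $t_{\max}/\zeta=384mK/\varepsilon$.

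(b). By (a) and the Borel–Cantelli lemma, almost surely both errors are at most $B(1+4KT)/k$ for all large $k$. If $\Lambda=0$, each output is one of finitely many deterministic policies, so a sufficiently small error is zero. □

The grid size $G$ thus enters the observation count only through a logarithm. We have not optimized the powers of $H$ and $K$.

## 5. COMPUTATIONAL COMPLEXITY

A 2-state MDP shows why TVI must mix policies. Every transition probability is $1/2$. Action 1 pays 0. Action 2 pays $-2$ or $4$, according to the next state. Use (1) with $\theta=1/4$, $\tau_0=0$ and $\gamma=1$.

If action 2 has frequency $\lambda$, then $\rho=\lambda$ and the semi-variance is $(1-\lambda)\lambda^2+\lambda(2+\lambda)^2/2$. Table 1 shows that randomization beats all four deterministic stationary policies.

| Policy | $\rho$ | Semi-variance | $\phi$ |
|---|---|---|---|
| (1,1) | 0 | 0 | 0 |
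| (1,2) or (2,1) | 1/2 | 27/16 | 5/64 |
| (2,2) | 1 | 9/2 | −1/8 |
| Action 2 with probability 1/3 | 1/3 | 53/54 | **19/216** |

Table 1: Exact scores when the target is the mean.

We now show that the geometric convergence available for fixed targets does not extend to moving targets, under standard complexity assumptions. The strong exponential time hypothesis (SETH) [9] states that for every $\xi>0$ there is a clause width for which satisfiability on $n$ variables cannot be decided in time $O(2^{(1-\xi)n})$.

**Theorem 4:** Fix rationals $\theta>0$, $\tau_0$ and $\gamma\ne0$, and use either (1) or (2). Consider MDPs with rational data in binary, strictly positive transition probabilities, and rewards in a suitable fixed set of five numbers.

(a). Deciding whether $\phi^*$ exceeds a given rational is NP-hard. Unless P = NP, no algorithm finds $\phi^*$ within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. Both statements hold even under A2 with $M=1$ and $H=4$.

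(b). Under SETH, for no $\xi\in(0,1/2)$ can $\phi^*$ be found within $\varepsilon$ in time $\varepsilon^{-1/2+\xi}$ times a polynomial in the input length. This holds even under A2 with $M=1$ and $H\le|\mathscr S|$.

On these instances $B$, $C$ and $K$ are constants, so (b) matches the exponent in Theorem 2(a).

**Proof:** We first construct reward distributions whose score is a constant minus a multiple of $b-a^2$. We then attach them to the graph in Lemma 4 of the Appendix.

Put $r_0=1+|\tau_0|$. The five rewards are $-3r_0,-2r_0,-r_0,r_0,3r_0$. For a signed measure $\nu$ on these points, write $m_k=\sum_{r<0}r^k\nu(r)$. The numbers $m_0,m_1,m_2$ determine the masses at the three negative points, by a Vandermonde system. The total mass and the mean then determine the other two masses.

Given rationals $\sigma_1,\sigma_2$, there is therefore a unique affine family $\nu(a,b)$ with total mass 1, mean $a$, and

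$$m_0=\tfrac12,\qquad m_1=-r_0+\gamma a,\qquad m_2=\tfrac73r_0^2+\sigma_1a+\sigma_2b .$$

We have $\nu(0,0)=(\frac16,\frac16,\frac16,\frac14,\frac14)$. Choose a rational $c_0\in(0,1]$ such that $\nu(a,b)\ge\nu(0,0)/2$ and $|\gamma a|\le1$ whenever $|a|,|b|\le c_0$.

In this range, the target $\tau=\tau_0+\gamma a$ lies in $[-r_0,r_0]$. The score (1) of $\nu(a,b)$ is thus $a-\theta(\tau^2/2-2\tau m_1+m_2)$. Choose $\sigma_1=1/\theta-\gamma(2r_0-\tau_0)$ and $\sigma_2=3\gamma^2/2$. Expanding, the score becomes

$$\phi_0-\chi(b-a^2),\tag{11}$$

where $\phi_0$ is a rational constant and $\chi=3\theta\gamma^2/2>0$.

For (2), use the family with $\gamma=1$, $\sigma_1=1/\theta$ and $\sigma_2=1$. The masses at the positive rewards are then constant. The score is $a-\theta(m_2+5r_0^2/2-a^2)$, which has the form (11) with $\chi=\theta$.

Given a formula with $n$ variables and $N_c$ clauses, take the graph of Lemma 4, with depth $\ell$ and payoff bound $U$. Add a sink that follows every leaf and follows itself. Fix a rational $\beta\in(0,1)$. For each node $v$ of the original graph, set

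$$\pi_v=\beta(1-\beta)^{\operatorname{depth}(v)},\qquad\text{and let }\eta=c_0\beta(1-\beta)^\ell/U .$$

A state of the MDP consists of a node and the last reward received. At node $v$, draw the reward from $\nu(\eta a_v/\pi_v,\eta^2b_v/\pi_v)$. Both arguments are at most $c_0$ in absolute value. At the sink, use $\nu(0,0)$. Independently of the reward, move to the root with probability $\beta$, and otherwise take one step in the graph.

Every transition row gives the state $(\text{root},r)$ at least $\beta/2$ times the mass of $r$ under $\nu(0,0)$. So A2 holds with $M=1$ and $H=2/\beta$. In particular, it suffices to consider stationary policies.

Under such a policy, the root has stationary probability $\beta$. Every other node receives $1-\beta$ times the flow directed to it. Dividing the stationary node-action probabilities by $\pi_v$ therefore gives the visit probabilities of a randomized strategy in the graph. Conversely, every strategy gives a stationary policy.

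If the strategy has expected total payoff $(a,b)$, then the stationary reward distribution is $\nu(\eta a,\eta^2b)$, because $\nu$ is affine. Put $\Gamma=\chi\eta^2/(4N_c)$. By (11) and Lemma 4,

$$\phi^*=\phi_0\ \text{ if the formula is satisfiable},\qquad\phi^*\le\phi_0-\Gamma\ \text{ otherwise}.$$

To make all probabilities positive, mix each row with the uniform distribution, giving the latter weight $\omega$. The reward of a transition is still the second coordinate of its destination. The overlap $\beta/2$ is preserved, and each policy's stationary distribution changes by at most $4\omega/\beta$ in $\ell_1$.

The score is a Lipschitz function of the reward distribution. Taking $\omega$ to be a small constant times $\beta\Gamma$ thus changes all scores by at most $\Gamma/8$. Satisfiability is then decided by comparing $\phi^*$ with $\phi_0-\Gamma/2$, and accuracy $\varepsilon=\Gamma/4$ suffices for this.

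For (a), take $\beta=1/2$. All numbers have polynomially many bits.

For (b), take $\beta=1/\ell$. Then $H=2\ell\le|\mathscr S|$ and $(1-\beta)^\ell\ge1/4$. For any fixed clause width, $N_c$ and the size of the MDP are polynomial in $n$, and $1/\varepsilon=2^{2n+o(n)}$. The supposed algorithm would decide satisfiability in time $2^{(1-2\xi)n+o(n)}$ for every fixed width, contradicting SETH. □

## 6. CONCLUSIONS

In finite SMDPs, neither a fixed target nor regular chains are needed for DP and RL to approach the optimal semi-variance-penalized score. Unlike the shortest path schemes in [1, 6], the algorithms here need no state that is recurrent under all policies.

Letting the target move does carry a cost. In unichain models, the number of sweeps rises from order $\log(1/\varepsilon)$ to order $\varepsilon^{-1/2}$, up to logarithms. Theorem 4 shows that this exponent is optimal under SETH. It also gives a complexity-theoretic basis for the contrast drawn in [6] between target semi-variance and variance.

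We have not determined whether the exponent $3/2$ for general chain structure is the best possible for value iteration. It is also open to us how few observations suffice, as a function of $H$ and $K$, for learning with a moving target.

## APPENDIX A

The first lemma is standard; see [4] and [6, Lemma 3]. We include its proof for completeness.

**Lemma 3:** (a). Under A2, the operator $L$ in the proof of Lemma 2 satisfies $sp(L^Mh-L^M\tilde h)\le\alpha\,sp(h-\tilde h)$.

(b). If $p$ is unichain, the kernel in Theorem 2(b) satisfies A2 with $M=|\mathscr S|$.

**Proof:** (a). The greedy policies along the two orbits give products $P$ and $\tilde P$ of $M$ policy matrices with

$$\tilde P(h-\tilde h)\le L^Mh-L^M\tilde h\le P(h-\tilde h).$$

The span of the middle term is at most $(\pi-\tilde\pi)(h-\tilde h)$, for some row $\pi$ of $P$ and some row $\tilde\pi$ of $\tilde P$. Canceling their common mass, which is at least $1-\alpha$, gives the bound.

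(b). Follow two policy sequences from two states. Because all diagonal entries are positive, the two supports never shrink. Suppose that they are disjoint after $|\mathscr S|$ steps. Then at some step neither grows, so each is closed under the policy used at that step.

Combining these two policies gives one with two disjoint closed sets, which is impossible in a unichain model. The supports therefore meet. There are finitely many pairs of states and sequences, so the overlap has a positive lower bound. □

A *decision graph* is a rooted acyclic graph whose edges join consecutive depths. At a choice node, a strategy picks a successor, possibly at random. At a chance node, the successor is uniformly distributed. Visiting a node $v$ earns a payoff $(a_v,b_v)\in\Re^2$.

The next construction encodes assignments by residues modulo primes, an idea from [19]. Its doubling step is akin to the small monotone circuits in [7] whose Newton polygons have exponentially many vertices.

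**Lemma 4:** Let a formula in conjunctive normal form have $N_c$ non-empty clauses and a sufficiently large number $n$ of variables. In polynomial time, one can build a decision graph with these properties.

(i). Its depth is $\ell=O(n)$. Its payoffs are rational, with $|a_v|\le U$ and $|b_v|\le U^2$, where $U=2^{n+o(n)}$.

(ii). Let $(a,b)$ denote a strategy's expected total payoff. The minimum of $b-a^2$ over strategies is 0 if the formula is satisfiable, and is at least $1/(4N_c)$ otherwise.

**Proof:** Put $k=\lceil2\log_2n\rceil$. Divide the variables into $\lceil n/k\rceil$ blocks of size $k$, adding dummy variables if needed. Give the blocks distinct primes in $(2^k,2^{k+1})$. By the prime number theorem there are enough such primes, and a sieve finds them in polynomial time. Their product is at most $2^{n_1}$, where

$$n_1=(k+1)\lceil n/k\rceil=n+o(n).$$

Encode an assignment to a block as an integer $e\in[0,2^k)$. If the block has prime $q$, associate with this assignment the progression

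$$\{e+qj:\ 0\le j\le2^{n_1}\}.$$

For a clause $\mathcal C$, let $Z_{\mathcal C}$ be the union of the progressions of all block assignments that make some literal of $\mathcal C$ true.

The sets $Z_{\mathcal C}$ have a common element exactly when the formula is satisfiable. Indeed, a satisfying assignment gives a common element below $2^{n_1}$ by the Chinese remainder theorem. Conversely, the $k$ low-order bits of the residues of a common element form a satisfying assignment.

For a node $v$ and a real $y$, define

$$F_v(y)=y^2+\min\,(b-2ay),$$

where the minimum is over strategies started at $v$. Say that $v$ *represents* a finite set $Z$ if $F_v(y)=\operatorname{dist}(y,Z)^2$ for all $y$. Backward induction gives three rules.

1. A leaf with payoff $(z,z^2)$ represents $\{z\}$.
2. A choice node with payoff $(0,0)$ represents the union of the sets represented by its successors.
3. Suppose two nodes represent the even-numbered and the odd-numbered terms of a finite progression with step $d$. A chance node leading to these two nodes, with payoff $(0,-d^2/4)$, represents the midpoints of consecutive terms.

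To check the third rule, let $z+d/2$ be a midpoint nearest to $y$. Then $z$ and $z+d$ are nearest to $y$ in their respective sets, including when $y$ lies beyond an end of the progression. The rule follows from

$$\tfrac12(y-z)^2+\tfrac12(y-z-d)^2-\tfrac14d^2=(y-z-d/2)^2 .$$

For each of our progressions, begin with leaves representing $E_0=\{e\}$ and $O_0=\{e+q2^{n_1}\}$. Given nodes for $E_j$ and $O_j$, rule 2 gives a node for $E_{j+1}=E_j\cup O_j$. Rule 3 gives a node for the set $O_{j+1}$ of midpoints of consecutive elements of $E_{j+1}$.

By induction, $E_{j+1}$ is a progression with step $q2^{n_1-j}$ whose terms alternate between $E_j$ and $O_j$. Thus $E_{n_1+1}$ is the whole progression, and it is represented using $O(n)$ nodes.

By rule 2, one further choice node represents each $Z_{\mathcal C}$. Let the root be a chance node with zero payoff that leads to these $N_c$ nodes. The graph has polynomial size, and (i) holds with $\ell=n_1+3$ and $U=2^{n_1+k+2}$.

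Since $b-a^2=\min_y(y^2+b-2ay)$, exchanging the two minima gives

$$\min_{\text{strategies}}(b-a^2)=\min_y\frac1{N_c}\sum_{\mathcal C}\operatorname{dist}(y,Z_{\mathcal C})^2 .$$

This is 0 when the sets have a common element. Otherwise, take any $y$ and an integer nearest to it. That integer is missing from some $Z_{\mathcal C}$, so $\operatorname{dist}(y,Z_{\mathcal C})\ge1/2$. This proves (ii). □

## REFERENCES

[1] J. Abounadi, D. Bertsekas, and V. Borkar. Learning algorithms for Markov decision processes with average cost. *SIAM Journal on Control and Optimization*, vol. 40, pp. 681–698, 2001.

[2] F. J. Beutler and K. W. Ross. Optimal policies for controlled Markov chains with a constraint. *Journal of Mathematical Analysis and Applications*, vol. 112, pp. 236–252, 1985.

[3] T. Brázdil, K. Chatterjee, V. Forejt, and A. Kučera. Trading performance for stability in Markov decision processes. *Journal of Computer and System Sciences*, vol. 84, pp. 144–170, 2017.

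[4] A. Federgruen, P. J. Schweitzer, and H. C. Tijms. Contraction mappings underlying undiscounted Markov decision problems. *Journal of Mathematical Analysis and Applications*, vol. 65, pp. 711–730, 1978.

[5] J. Filar, L. Kallenberg, and H. Lee. Variance-penalized Markov decision processes. *Mathematics of Operations Research*, vol. 14, pp. 147–161, 1989.

[6] A. Gosavi. Target-sensitive control of Markov and semi-Markov processes. *International Journal of Control, Automation, and Systems*, vol. 9, 2011.

[7] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. In *36th Computational Complexity Conference*, 2021.

[8] Y. Huang and L. Kallenberg. On finding optimal policies for Markov decision chains: A unifying framework for mean-variance-tradeoffs. *Mathematics of Operations Research*, vol. 19, pp. 434–448, 1994.

[9] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, vol. 62, pp. 367–375, 2001.

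[10] M. Kearns and S. Singh. Finite-sample convergence rates for Q-learning and indirect algorithms. In *Advances in Neural Information Processing Systems 11*, 1999.

[11] E. L. Lawler. *Combinatorial Optimization: Networks and Matroids*. Holt, Rinehart and Winston, New York, 1976.

[12] X. Ma, S. Ma, L. Xia, and Q. Zhao. Mean-semivariance policy optimization via risk-averse reinforcement learning. *Journal of Artificial Intelligence Research*, vol. 75, pp. 569–595, 2022.

[13] S. Mannor and J. N. Tsitsiklis. Algorithmic aspects of mean-variance optimization in Markov decision processes. *European Journal of Operational Research*, vol. 231, pp. 645–653, 2013.

[14] H. Markowitz. *Portfolio Selection: Efficient Diversification of Investments*. Wiley, New York, 1959.

[15] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, vol. 1, pp. 15–22, 1991.

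[16] M. L. Puterman. *Markov Decision Processes*. Wiley, New York, 1994.

[17] P. J. Schweitzer. Iterative solution of the functional equations of undiscounted Markov renewal programming. *Journal of Mathematical Analysis and Applications*, vol. 34, pp. 495–501, 1971.

[18] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, vol. 8, pp. 171–176, 1958.

[19] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *5th ACM Symposium on Theory of Computing*, pp. 1–9, 1973.

[20] R. Uribe, F. Lozano, and C. Anderson. Optimal nudging: Solving average-reward semi-Markov decision processes as a minimal sequence of cumulative tasks. arXiv:1504.05122, 2015.

[21] S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, vol. 57, pp. 279–311, 1992.

[22] L. Xia and S. Ma. Global algorithms for mean-variance optimization in Markov decision processes. arXiv preprint, 2023.

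[23] H. Yu and I. Heidt. Average-reward reinforcement learning for multichain MDPs: A hierarchical decomposition approach. arXiv:2610.10326, 2026.

[24] H. Yu, Y. Wan, and R. S. Sutton. Average-reward reinforcement learning in semi-Markov decision processes via relative value iteration. arXiv:2512.06218, 2025.
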